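\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title[Extremal mild solutions by the Cauchy criterion]
{Extremal mild solutions of mixed monotone impulsive Hilfer equations by the Cauchy criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Raghavan and Sukavanam on extremal mild $L$-quasi solutions of impulsive evolution equations of Hilfer fractional order. For a monotone sequence in a space with a normal cone, the measure of non-compactness is comparable with the diameter of the tails. The iterates are therefore Cauchy sequences by dominated convergence, and neither Heinz's integral inequality nor the fractional Gronwall inequality is needed. The non-compactness hypothesis is taken for both directions of monotonicity, as in the original proof, and an example shows that the theorem is false otherwise.
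\end{abstract}
\subjclass[2010]{26A33; 34K30; 34K45; 47D06}
\keywords{Lower and upper solution; Impulsive system; Hilfer fractional derivative; Asymptotic diameter}
\maketitle

\section{Literature Motivation}
The monotone iterative technique traps the solutions of a differential equation between an increasing and a decreasing sequence of solutions of linear problems. Du and Lakshmikantham \cite{DL} developed it for
\begin{align*}
x'=g(t,x),\qquad x(0)=x_0,
\end{align*}
in an ordered Banach space. There a bounded monotone sequence need not converge, and the convergence of the iterates is the main difficulty. Guo and Lakshmikantham \cite{GL} studied coupled fixed points of mixed monotone operators, which increase in one argument and decrease in the other. Chen and Mu \cite{CM} treated impulsive evolution equations by monotone iteration. Chen \cite{Chen} and Chen and Li \cite{CL} obtained coupled $L$-quasi solutions of mixed monotone impulsive problems. On the abstract side, Quan and Wi\'snicki \cite{QW} recently proved theorems of Darbo--Sadovskii type for monotone operators.

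For fractional order, Mu and Li \cite{ML} considered impulsive Caputo equations, and Gou and Li \cite{GouLi} considered nonlocal Hilfer equations. Raghavan and Sukavanam studied impulsive Hilfer equations, first in the monotone case \cite{RS0} and then, in \cite{RS}, in the mixed monotone form
\begin{align}\label{eq:main}
\left\{
\begin{array}{l}
D_{0+}^{\mu,\nu}x(t)+Ax(t)=g(t,x(t),x(t)),\quad t\in(0,T],\ t\neq t_k,\\[2pt]
\Delta I^{1-\lambda}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,\ldots,l,\\[2pt]
I^{1-\lambda}x(0+)=x_0.
\end{array}
\right.
\end{align}
Here $D_{0+}^{\mu,\nu}$ is the Hilfer derivative, $0<\mu<1$, $0\le\nu\le1$ and $\lambda=\mu+\nu-\mu\nu$; $-A$ generates a $C_0$-semigroup $Q(t)$ on an ordered Banach space $E$; $0=t_0<t_1<\cdots<t_{l+1}=T$; $\Delta$ denotes the jump; $g\in C([0,T]\times E\times E,E)$, $\phi_k\in C(E\times E,E)$ and $x_0\in E$. Their main result \cite[Theorem 3.1]{RS} gives extremal mild $L$-quasi solutions of \eqref{eq:main} as limits of the mixed monotone iteration.

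In \cite{ML,RS0,RS} convergence is reached through compactness. The theorem of Heinz \cite{Heinz} moves the Kuratowski measure under the integral sign, the fractional Gronwall inequality \cite{YGD} shows that the measure vanishes, and a convergent subsequence is extracted. The proof below verifies the Cauchy criterion instead. On monotone sequences the Kuratowski measure can be exchanged for a limit of countable suprema of norms, and this quantity passes under the integral sign by dominated convergence. The iteration itself and the progress from one impulse to the next are those of \cite{RS} and its predecessors.

Section 2 contains the lemmas, each with its proof. Section 3 proves the main theorem and then derives the two supplementary theorems of \cite{RS}. Section 4 compares the proofs. The examples of Section 5 show that the interpretation of the statement explained in Remark \ref{rem:reading} is necessary.

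\section{Essential notions}
Throughout, $E$ is ordered by a closed cone $N$ which is normal, so that $0\le u\le v$ implies $\|u\|\le\tilde N\|v\|$. The semigroup is positive, that is, $Q(t)N\subset N$. Functions and tuples are ordered pointwise.

The Kuratowski measure $\alpha(B)$ of a bounded set $B$ is the infimum of those $r$ for which $B$ has a finite cover by sets of diameter at most $r$. For a bounded sequence write $\alpha(v_p)$ for $\alpha(\{v_p:p\ge0\})$. Directly from the definition, $\alpha(u_p+\kappa v_p)\le\alpha(u_p)+|\kappa|\alpha(v_p)$ for real $\kappa$.

\begin{definition}
The asymptotic diameter of a bounded sequence $(v_p)$ in $E$ is
\begin{align*}
d(v_p)=\lim_{n\to\infty}\ \sup_{p,q\ge n}\|v_p-v_q\|.
\end{align*}
\end{definition}

This quantity is familiar from metric fixed point theory, see \cite{Bynum}. It vanishes exactly when the sequence converges. It is unchanged by shifting the index or by adding a convergent sequence. The next lemma is a quantitative form of the classical fact that a monotone sequence with a convergent subsequence converges when the cone is normal.

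\begin{lemma}\label{lem:tail}
Every bounded monotone sequence satisfies $\alpha(v_p)\le d(v_p)\le\tilde N\alpha(v_p)$.
\end{lemma}
\begin{proof}
A tail and finitely many points cover the sequence, which gives the first inequality. For the second, assume that $(v_p)$ increases, changing signs if necessary, and let $r>\alpha(v_p)$. Some set of diameter at most $r$ contains a subsequence $v_{n_1},v_{n_2},\ldots$. Given $n_1\le p\le q$, choose $n_j\ge q$. Then $0\le v_q-v_p\le v_{n_j}-v_{n_1}$, so $\|v_q-v_p\|\le\tilde Nr$.
\end{proof}

For $\sigma>0$ let $j_\sigma(t)=t^{\sigma-1}/\Gamma(\sigma)$ and $I^\sigma f=j_\sigma*f$, where $*$ denotes convolution over $(0,t)$. Let $I^0$ be the identity. On $L^1$ these operators are injective and satisfy $I^\sigma I^\tau=I^{\sigma+\tau}$. The following lemma uses the exponential weight of Bielecki \cite{Bielecki}.

\begin{lemma}\label{lem:zero}
Let $\psi:(0,T]\to[0,\infty)$ be integrable and let $\beta\ge0$. Suppose that $\psi(t)\le\beta I^\mu\psi(t)$ whenever $\psi$ vanishes at all the impulse times in $(0,t)$. Then $\psi\equiv0$.
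\end{lemma}
\begin{proof}
Suppose that $\psi$ vanishes on $(0,t_k]$, which is vacuous for $k=0$. Then the inequality holds on $(0,t_{k+1}]$. Multiplying by $e^{-\rho t}$ and integrating gives
\begin{align*}
\int_0^{t_{k+1}}e^{-\rho t}\psi(t)\,dt\le\beta\rho^{-\mu}\int_0^{t_{k+1}}e^{-\rho t}\psi(t)\,dt\qquad(\rho>0).
\end{align*}
Take $\rho^\mu>\beta$. Then $\psi=0$ almost everywhere on $(0,t_{k+1}]$, and hence everywhere on it, since $\psi\le\beta I^\mu\psi$ there. Induction on $k$ finishes the proof.
\end{proof}

It remains to recall the linear theory. Put $J_k=(t_k,t_{k+1}]$. The space $PC_{1-\lambda}$ consists of the functions $x:(0,T]\to E$ such that $(t-t_k)^{1-\lambda}x(t)$ is continuous on $J_k$ and has a right limit at $t_k$, for $k=0,\ldots,l$. Let $Y\supset PC_{1-\lambda}$ be the space of strongly measurable functions for which these products are merely bounded. For $f\in Y$, the integral $I^\mu\|f\|(t)$ is finite at every $t\in(0,T]$.

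For $a=(a_0,\ldots,a_l)\in E^{l+1}$ and $f\in Y$, consider
\begin{align}\label{eq:lin}
D_{0+}^{\mu,\nu}x+Ax=f,\qquad I^{1-\lambda}x(0+)=a_0,\qquad \Delta I^{1-\lambda}x(t_k)=a_k.
\end{align}
A function $x\in PC_{1-\lambda}$ solves \eqref{eq:lin} if $I^{1-\lambda}x(t)=\sum_{t_i<t}a_i+\int_0^tw$ for an integrable $w$, and the equation holds almost everywhere with $D_{0+}^{\mu,\nu}x=I^{\lambda-\mu}w$. Sums over $t_i<t$ include $i=0$.

Let $\xi_\mu$ be the Wright probability density on $(0,\infty)$. It decays faster than every exponential, and
\begin{align}\label{eq:wright}
\int_0^\infty e^{-st}\mu rt^{-\mu-1}\xi_\mu(rt^{-\mu})\,dt=e^{-rs^\mu}\qquad(r,s>0),
\end{align}
see \cite[Appendix F]{Mainardi}. For $c\ge0$ define, with strong integrals,
\begin{gather*}
P_c(t)=\int_0^\infty\mu\theta\xi_\mu(\theta)e^{-ct^\mu\theta}Q(t^\mu\theta)\,d\theta,\qquad
K_c(t)=t^{\mu-1}P_c(t),\qquad S_c=I^{\lambda-\mu}K_c,\\
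\R_c(a,f)(t)=\sum_{t_i<t}S_c(t-t_i)a_i+(K_c*f)(t).
\end{gather*}
As in \cite{GT,RS}, $\R_0(a,f)$ is called the mild solution of \eqref{eq:lin}. Since $Q$ is positive and exponentially bounded, $P_c$ is positive and strongly continuous on $[0,\infty)$, and $\|K_c(t)\|\le Mj_\mu(t)$ on $(0,T]$ for some $M$. The following standard facts are used without proof in \cite{RS}. They are proved here for completeness.

\begin{lemma}\label{lem:lin}
Let $a\in E^{l+1}$, $f\in Y$, $x\in PC_{1-\lambda}$ and $c\ge0$.
\begin{enumerate}[\rm(i)]
\item $\R_c(a,f)$ belongs to $PC_{1-\lambda}$ and increases with $(a,f)$.
\item $x=\R_0(a,f)$ if and only if $x=\R_c(a,f+cx)$.
\item If $x$ solves \eqref{eq:lin}, then $x=\R_0(a,f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The kernels are positive. The operator $t^{1-\lambda}S_c(t)$ equals $P_c(t)$ if $\lambda=\mu$, and $\int_0^1j_{\lambda-\mu}(1-r)r^{\mu-1}P_c(tr)\,dr$ otherwise. It is thus strongly continuous on $[0,T]$, which settles the sum. For the convolution, assume by linearity that $f$ vanishes outside one $J_k$. Then $K_c*f$ is zero up to $t_k$ and is $O((t-t_k)^{\lambda+\mu-1})$ afterwards. It is continuous on $(t_k,T]$, being the locally uniform limit there of the continuous functions $\int_0^{(t-\epsilon)^+}K_c(t-s)f(s)\,ds$ as $\epsilon\downarrow0$.

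(ii) The substitution $r=t^\mu\theta$ and \eqref{eq:wright} show that $K_c$ has Laplace transform $(s^\mu+c+A)^{-1}$ for large $s$. Uniqueness of the transform gives
\begin{align*}
K_0-K_c=cK_c*K_0=cK_0*K_c,\qquad K_0v+(j_\mu*K_0)Av=j_\mu v\quad(v\in D(A)).
\end{align*}
Hence $\R_0-\R_c=cK_c*\R_0=cK_0*\R_c$. The first expression at $(a,f)$ gives one implication, and the second at $(a,f+cx)$ gives the other.

(iii) A solution satisfies $x=\sum_{t_i<t}j_\lambda(t-t_i)a_i+I^\lambda w$, that is,
\begin{align*}
x+I^\mu Ax=\sum_{t_i<t}j_\lambda(t-t_i)a_i+I^\mu f.
\end{align*}
Convolution with $K_0$ gives $I^\mu x=I^\mu\R_0(a,f)$, and $I^\mu$ is injective.
\end{proof}

\section{Main Results}
Fix a real number $L$. For functions $y,z:(0,T]\to E$ put
\begin{align*}
g_L(y,z)(t)&=g(t,y(t),z(t))+L(y(t)-z(t)),\\
\Phi(y,z)&=\big(x_0,\phi_1(y(t_1),z(t_1)),\ldots,\phi_l(y(t_l),z(t_l))\big).
\end{align*}

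\begin{definition}
A pair $y,z\in PC_{1-\lambda}$ is a coupled mild $L$-quasi solution of \eqref{eq:main} if
\begin{align*}
y=\R_0\big(\Phi(y,z),g_L(y,z)\big),\qquad z=\R_0\big(\Phi(z,y),g_L(z,y)\big).
\end{align*}
If moreover $y=z$, this function is a mild solution of \eqref{eq:main}.
\end{definition}

\begin{definition}\label{def:lower}
Let $y_0$ and $z_0$ be solutions, or just mild solutions, of \eqref{eq:lin} with respective data $(a,\underline f)$ and $(b,\overline f)$ in $E^{l+1}\times Y$. They are coupled lower and upper $L$-quasi solutions of \eqref{eq:main} if
\begin{align*}
a\le\Phi(y_0,z_0),\quad \underline f\le g_L(y_0,z_0),\qquad
b\ge\Phi(z_0,y_0),\quad \overline f\ge g_L(z_0,y_0).
\end{align*}
\end{definition}

The order interval in $PC_{1-\lambda}$ between $y_0$ and $z_0$ is denoted by $[y_0,z_0]$. The main theorem can now be stated.

\begin{theorem}\label{thm:main}
Let $N$ be normal and $Q(t)$ positive. Let $y_0\le z_0$ be coupled lower and upper $L$-quasi solutions of \eqref{eq:main}. Assume that there are constants $C,L_1\ge0$ such that the following hold for all $t\in(0,T]$ and $k=1,\ldots,l$.

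\smallskip\noindent
$A(1).$ For $u_1\le u_2$ and $v_2\le v_1$ in $[y_0(t),z_0(t)]$,
\begin{align*}
g(t,u_2,v_2)-g(t,u_1,v_1)\ge-C(u_2-u_1)-L(v_1-v_2).
\end{align*}
$A(2).$ For $u_1\le u_2$ and $v_2\le v_1$ in $[y_0(t_k),z_0(t_k)]$,
\begin{align*}
\phi_k(u_1,v_1)\le\phi_k(u_2,v_2).
\end{align*}
$A(3).$ For sequences $(u_p)$, $(v_p)$ in $[y_0(t),z_0(t)]$, one increasing and the other decreasing,
\begin{align*}
\alpha\big(g(t,u_p,v_p)\big)\le L_1\big(\alpha(u_p)+\alpha(v_p)\big).
\end{align*}
Then the iterates $y_p,z_p$ defined by \eqref{eq:iter} converge monotonically, at every $t\in(0,T]$, to a coupled mild $L$-quasi solution $\underline x\le\overline x$ in $[y_0,z_0]$. This pair is extremal: every coupled mild $L$-quasi solution $y,z$ in $[y_0,z_0]$ satisfies $\underline x\le y\le\overline x$ and $\underline x\le z\le\overline x$. In particular, every mild solution in $[y_0,z_0]$ lies between $\underline x$ and $\overline x$.
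\end{theorem}

\begin{proof}
Put $c=C+\max\{0,-L\}$ and $h(t,u,v)=g(t,u,v)+(c+L)u-Lv$. Define
\begin{gather}
\G(y,z)=\R_c\big(\Phi(y,z),h(\cdot,y,z)\big),\nonumber\\
y_{p+1}=\G(y_p,z_p),\qquad z_{p+1}=\G(z_p,y_p).\label{eq:iter}
\end{gather}

\noindent{\bf\underline{Step 1.}} The iterates are monotone.

By Lemma \ref{lem:lin}, $y_0=\R_c(a,\eta)$ and $z_0=\R_c(b,\zeta)$, where $\eta=\underline f+cy_0$ and $\zeta=\overline f+cz_0$ belong to $Y$. By $A(1)$ and $A(2)$, $h(\cdot,y,z)$ and $\Phi(y,z)$ increase with $y$ and decrease with $z$. Hence all strongly measurable $y,z$ between $y_0$ and $z_0$ satisfy
\begin{align}\label{eq:sandwich}
a\le\Phi(y,z)\le b,\qquad \eta\le h(\cdot,y,z)\le\zeta,
\end{align}
and, by normality,
\begin{align}\label{eq:dom}
\|h(s,y(s),z(s))\|\le\|\eta(s)\|+\tilde N\|\zeta(s)-\eta(s)\|.
\end{align}
Thus $h(\cdot,y,z)\in Y$, and Lemma \ref{lem:lin}(i) shows that $\G(y,z)$ lies in $[y_0,z_0]$, increases with $y$ and decreases with $z$. Induction gives $y_p\le y_{p+1}\le z_{p+1}\le z_p$.

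\medskip\noindent{\bf\underline{Step 2.}} The iterates are Cauchy sequences.

Let $\psi(t)=d(y_p(t))+d(z_p(t))$. This function is measurable, being a limit of countable suprema. It is integrable, since $\psi\le2\tilde N\|z_0-y_0\|$. For each $s$ the sequence $h_p(s)=h(s,y_p(s),z_p(s))$ is bounded and monotone, so Lemma \ref{lem:tail} and $A(3)$ give
\begin{align*}
d(h_p(s))\le\tilde N\alpha(h_p(s))\le\beta\psi(s),\qquad \beta=\tilde N(L_1+c+|L|).
\end{align*}
Suppose that $\psi$ vanishes at the impulse times in $(0,t)$. As the $\phi_i$ are continuous, the finite sum in $y_{p+1}(t)$ converges, and so $d(y_p(t))=d((K_c*h_p)(t))$. Moreover,
\begin{align*}
\sup_{p,q\ge n}\|(K_c*(h_p-h_q))(t)\|\le M\int_0^tj_\mu(t-s)\sup_{p,q\ge n}\|h_p(s)-h_q(s)\|\,ds.
\end{align*}
Let $n\to\infty$. Dominated convergence, justified by \eqref{eq:dom}, gives $d(y_p(t))\le M\beta I^\mu\psi(t)$. The same holds with $y_p$ and $z_p$ exchanged, so $\psi(t)\le2M\beta I^\mu\psi(t)$. By Lemma \ref{lem:zero}, $\psi\equiv0$. Hence $y_p$ and $z_p$ have pointwise limits $\underline x\le\overline x$.

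\medskip\noindent{\bf\underline{Step 3.}} The limits are extremal.

Continuity of $h$ and $\phi_i$, together with dominated convergence in \eqref{eq:iter}, gives $\underline x=\G(\underline x,\overline x)$ and $\overline x=\G(\overline x,\underline x)$. By Step 1 both limits belong to $PC_{1-\lambda}$. By Lemma \ref{lem:lin}(ii), the coupled mild $L$-quasi solutions in $[y_0,z_0]$ are exactly the pairs with $y=\G(y,z)$ and $z=\G(z,y)$, so $\underline x,\overline x$ is one of them. If such a pair lies in $[y_p,z_p]$, mixed monotonicity puts it in $[y_{p+1},z_{p+1}]$. It therefore lies in $[\underline x,\overline x]$.
\end{proof}

\begin{remark}\label{rem:reading}
Theorem \ref{thm:main} is \cite[Theorem 3.1]{RS}, with the following points made explicit.
\begin{enumerate}
\item The wording of $A(3)$ in \cite{RS} mentions only an increasing first sequence and a decreasing second one. Step 3 of the proof there applies it to both $g(t,y_p,z_p)$ and $g(t,z_p,y_p)$, and this is the form stated above. With one direction only, the theorem is false by Example \ref{ex:one}.
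\item The extremal solutions are coupled $L$-quasi solutions, as they are called in the proof of \cite[Theorem 3.2]{RS}. Least and greatest mild solutions need not exist, by Example \ref{ex:two}.
\item In \cite{RS} the definition of lower and upper solutions has $L\ge0$, while $A(1)$ has $L\le0$. Both signs are covered here. For $L\ge0$, $\G$ is exactly the operator of \cite{RS}. For $L<0$ it is that operator with $C$ enlarged to $c$, which preserves $A(1)$.
\item Definition \ref{def:lower} follows Step 2 of the proof in \cite{RS}. That step takes $D_{0+}^{\mu,\nu}z_0+Az_0$ in $PC_{1-\lambda}\subset Y$. It bounds the jumps of $z_0$ by $\phi_k(z_0(t_k),y_0(t_k))$, whose arguments are transposed in \cite[Definition 3.2]{RS}.
\item The assumption $A(4)$ of \cite{RS}, that $y_p(0)$ and $z_p(0)$ converge, is not needed.
\end{enumerate}
\end{remark}

The two remaining theorems are supplements and play no part in the proof above. The first contains \cite[Theorem 3.2]{RS}. Its proof uses Tonelli's delayed approximations. These are not monotone, so $d$ is replaced by the expression for the Hausdorff measure used by M\"onch and von Harten \cite{MvH}.

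\begin{theorem}\label{thm:exist}
In the setting of Theorem \ref{thm:main}, suppose that the inequality in $A(3)$ holds for all sequences in $[y_0(t),z_0(t)]$. Then \eqref{eq:main} has a mild solution between $\underline x$ and $\overline x$.
\end{theorem}
\begin{proof}
For $p\ge1$ define $x_p$ and $f_p=h(\cdot,x_p,x_p)$ by
\begin{align*}
x_p(t)=\R_c\big(\Phi(x_p,x_p),\eta\big)(t)+\int_0^{(t-1/p)^+}K_c(t-s)\big(f_p(s)-\eta(s)\big)\,ds.
\end{align*}
The right side involves $x_p$ only on $(0,t-1/p]$ and at the impulse times before $t$. So $x_p$ is determined in finitely many steps, and by \eqref{eq:sandwich} it stays between $y_0$ and $z_0$. It is continuous on each $J_k$, and $x_p-\G(x_p,x_p)\to0$ pointwise by \eqref{eq:dom}.

The values of all $x_p$ and $f_p$ and the entries of all $\Phi(x_p,x_p)$ lie in a closed separable $Q$-invariant subspace $E_0$. Choose finite dimensional subspaces $E_1\subset E_2\subset\cdots$ with union dense in $E_0$. The Hausdorff measure of non-compactness in $E_0$ of a bounded sequence is
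\begin{align*}
\chi(v_p)=\lim_{n\to\infty}\limsup_{p\to\infty}\operatorname{dist}(v_p,E_n).
\end{align*}
It satisfies $\chi\le\alpha\le2\chi$, and $\chi(Bv_p)\le\|B\|\chi(v_p)$ for bounded operators $B$ on $E_0$. Put $\psi(t)=\chi(x_p(t))$, so that $\chi(f_p(s))\le2(2L_1+c)\psi(s)$. Distance to $E_n$ is a seminorm, so Fatou's lemma and dominated convergence give
\begin{align*}
\chi\big((K_c*f_p)(t)\big)\le\int_0^t\chi\big(K_c(t-s)f_p(s)\big)\,ds\le2M(2L_1+c)I^\mu\psi(t).
\end{align*}
The $\phi_i$ preserve relative compactness, so Lemma \ref{lem:zero} applies and $\psi\equiv0$. Thus $\{x_p(s)\}$ and $\{f_p(s)\}$ for each $s$, as well as $\{\Phi(x_p,x_p)\}$, are relatively compact.

Strong continuity is uniform on compact sets. Hence, as $t'\to t$ in $J_k$, the finite sums in $\G(x_p,x_p)(t')$ converge uniformly in $p$, and for each small $\epsilon>0$
\begin{align*}
\int_0^{t-\epsilon}\sup_p\big\|\big(K_c(t'-s)-K_c(t-s)\big)f_p(s)\big\|\,ds\longrightarrow0.
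\end{align*}
The parts of the convolutions beyond $t-\epsilon$ are $O(\epsilon^\mu)$ uniformly in $p$. So the functions $\G(x_p,x_p)$ are equicontinuous at each point of $J_k$, and by the Arzel\`a--Ascoli theorem a subsequence converges pointwise on $(0,T]$ to some $x$. Then $x_p\to x$ along this subsequence, and dominated convergence gives $x=\G(x,x)$. By Step 3 above, $x$ is a mild solution and $\underline x\le x\le\overline x$.
\end{proof}

The second supplement is the uniqueness result \cite[Theorem 3.3]{RS}.

\begin{theorem}\label{thm:unique}
In the setting of Theorem \ref{thm:main}, replace $A(3)$ by the following condition.

\smallskip\noindent
$A(5).$ There are constants $C^*,L^*$ such that, for $t,u_i,v_i$ as in $A(1)$,
\begin{align*}
g(t,u_2,v_2)-g(t,u_1,v_1)\le C^*(u_2-u_1)+L^*(v_1-v_2).
\end{align*}
Then \eqref{eq:main} has exactly one mild solution in $[y_0,z_0]$.
\end{theorem}
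\begin{proof}
By $A(1)$, $A(5)$ and normality, there is a constant $\gamma$ such that for these arguments
\begin{align*}
\|h(t,u_2,v_2)-h(t,u_1,v_1)\|\le\gamma\big(\|u_2-u_1\|+\|v_1-v_2\|\big).
\end{align*}
After enlarging $\gamma$, the same bound holds for $g$. For sequences as in $A(3)$ it gives $d(g(t,u_p,v_p))\le\gamma(d(u_p)+d(v_p))$. So $A(3)$ holds by Lemma \ref{lem:tail}, and Theorem \ref{thm:main} applies. Since $\overline x-\underline x=\G(\overline x,\underline x)-\G(\underline x,\overline x)$, the function $\psi=\|\overline x-\underline x\|$ satisfies the hypothesis of Lemma \ref{lem:zero} with $\beta=2M\gamma$. Hence $\underline x=\overline x$.
\end{proof}

\section{Observation}
In the proof of Theorem \ref{thm:main} the Kuratowski measure occurs only at a fixed time, where $A(3)$ is invoked. It is never integrated, so neither its measurability nor Heinz's inequality is needed. The covering argument of Lemma \ref{lem:tail} takes their place. One integration replaces the fractional Gronwall inequality, and the conclusion $\psi\equiv0$ is already the convergence of the whole sequences.

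No analyticity, uniform boundedness or equicontinuity of the semigroup is used. Theorem \ref{thm:exist} also dispenses with Sadovskii's theorem, and with the non-compactness and smallness conditions placed on the impulses in \cite[Theorem 3.2]{RS}.

\section{Example}
Two examples justify parts (1) and (2) of Remark \ref{rem:reading}. In both, $\nu=1$, $A=0$, $x_0=0$, $\phi_k=0$ and $C=L=0$. Conditions $A(2)$ and $A(4)$ are then trivial, and the mild solutions are the solutions of $x=I^\mu g(\cdot,x,x)$. Note that $D_{0+}^{\mu,1}t=j_{2-\mu}(t)$ and $I^\mu j_{2-\mu}(t)=t$.

\begin{example}\label{ex:one}
Let $E$ be the Banach space of convergent real sequences $v=(v_n)_{n\ge1}$ with $\lim v_n=v_1+v_2$, under the supremum norm and the coordinatewise order. Its cone is normal. Put $e=(1,1,2,2,\ldots)$, and define an increasing Lipschitz map $F:E\to E$ by $F(v)_1=v_1$, $F(v)_2=v_2$ and
\begin{align*}
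F(v)_n=\min\Big\{v_n,\ v_1+v_2,\ v_n-\frac{v_n-1}{n}\Big\}\qquad(n\ge3).
\end{align*}
Let $\pi$ be the radial retraction of $E$ onto the ball of radius $2$, which contains $[0,e]$. Put
\begin{align*}
g(t,u,v)=j_{2-\mu}(t)F(\pi(u/t))\quad(t>0),\qquad g(0,u,v)=0.
\end{align*}
Then $g$ is continuous. Since $F(0)=0$ and $F(e)\le e$, the functions $y_0=0$ and $z_0(t)=te$ are coupled lower and upper solutions, and $A(1)$ holds.

Condition $A(3)$ holds with $L_1=0$ when the first sequence increases. Indeed, let $(u^p)$ increase in $[0,e]$, let $\sigma=\lim_p(u^p_1+u^p_2)$, and let $\epsilon>0$. Choose $p$ with $u^p_1+u^p_2>\sigma-\epsilon$, and then $n_0\ge3$ with $F(u^p)_n>\sigma-\epsilon$ for $n\ge n_0$. It follows that $\sigma-\epsilon<F(u^q)_n\le\sigma$ for all $q\ge p$ and $n\ge n_0$. The finitely many other coordinates converge by monotonicity. So $(F(u^p))$ is a Cauchy sequence and $\alpha(F(u^p))=0$.

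Now let $x$ be a mild solution in $[y_0,z_0]$, with coordinates $x_n$. For $n\ge3$ put $\kappa=\sup_{t>0}x_n(t)/t$. The integral equation gives $\kappa\le\kappa-(\kappa-1)/n$, so $\kappa\le1$. Therefore
\begin{align*}
x_1(t)+x_2(t)=\lim_{n\to\infty}x_n(t)\le t.
\end{align*}
Both $t(1,0,1,1,\ldots)$ and $t(0,1,1,1,\ldots)$ are mild solutions, and by this inequality no mild solution in $[y_0,z_0]$ lies above both. Since $g$ ignores its last argument and $L=0$, a coupled quasi solution is just a pair of mild solutions. Hence there is neither a greatest solution nor an extremal pair.
\end{example}

\begin{example}\label{ex:two}
Let $E=\mathbb{R}^2$ with the coordinatewise order, and let $\tau(r)=\min\{1,\max\{0,r\}\}$. Put $g(0,u,v)=0$ and
\begin{align*}
g(t,u,v)=j_{2-\mu}(t)\big(\tau(u_1/t),-\tau(v_1/t)\big),\qquad y_0(t)=(0,-t),\quad z_0(t)=(t,0).
\end{align*}
All the hypotheses of Theorem \ref{thm:main} hold, and $y_0,z_0$ is itself the extremal pair. Every mild solution satisfies $x_2=-x_1$, so distinct mild solutions are incomparable. Since $0$ and $(t,-t)$ are both mild solutions, there is no least and no greatest one.
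\end{example}

\end{document}
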